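# Strong stability, up to logarithmic factors, of the $LL^T$ factorization in self-adjoint matrix groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a group of real $N\times N$ matrices that is defined by polynomial equations and closed under transposition. In a suitable orthonormal basis, every symmetric positive definite $B\in G$ has its Cholesky factor in $G$. We give one algorithm that computes this factorization from inexact data for all such groups, using only working precision $u$.

Suppose that $A$ lies within relative distance $\delta$ of $B$, that $\lambda$ bounds $\log(1/u)$ and $\|\log B\|_2$, and that $\delta+\lambda^2u\le 1/c_N$. Then the computed factor lies within relative distance $c_N\lambda u$ of a triangular $L\in G$ with $\|A-LL^T\|_2\le c_N(\delta+\lambda^2u)\|A\|_2$. Here $c_N$ is a polynomial in $N$ that does not depend on the group. The cost is polynomial in $N$ and $\lambda$.

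If $G$ contains a positive diagonal matrix with distinct diagonal entries, as the symplectic group does, the same bounds hold for the QR (Iwasawa), polar and singular value decompositions. Removing this last hypothesis at polynomial cost would approximate the distance to a lattice within a polynomial factor.

## 1. Introduction

A matrix $S\in\mathbb R^{2n\times 2n}$ is symplectic when $S^TJS=J$, where $J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}$. A symmetric positive definite symplectic matrix equals $LL^T$ for a symplectic matrix

$$L=\begin{pmatrix}L_{11}&0\\ L_{21}&L_{22}\end{pmatrix}\tag{1}$$

with $L_{11}$ lower and $L_{22}=L_{11}^{-T}$ upper triangular [7].

Bujok, Rozložník, Smoktunowicz and Smoktunowicz [4] analyse two algorithms from [5] for this factorization. Algorithm $W_1$ obtains $L_{22}$ by inverting $L_{11}$, and its error bound contains the condition number of the leading block of the input. Algorithm $W_2$ obtains $L_{22}$ from a Schur complement. It is backward stable, but its output need not be symplectic to working accuracy. In the last column of [4, Table 1], $W_1$ has relative residual $1.2\cdot10^{-4}$ and $W_2$ has $\|L^TJL-J\|_2=8.1\cdot10^{-5}$. Rounding an exactly symplectic factor would cause a loss of order $u\|L\|_2^2\approx3\cdot10^{-10}$.

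Both defects already appear in exact arithmetic.

**Example 1.1.** For $t\ge3$, the matrix $A=\operatorname{diag}(4/t,t)$ is within relative distance $\delta=3/t^2$ of the symplectic matrix $\operatorname{diag}(1/t,t)$. Algorithm $W_1$ returns $\operatorname{diag}(2/\sqrt t,\sqrt t/2)$, with relative residual $3/4$. Algorithm $W_2$ returns $L_2=\operatorname{diag}(2/\sqrt t,\sqrt t)$, and $L_2^TJL_2-J=J$. The distance $\eta$ from $L_2$ to the symplectic group therefore satisfies $1\le2\sqrt t\,\eta+\eta^2$, so $\eta\ge\sqrt{\delta/27}\,\|L_2\|_2$.

We want a computed factor that is close to an exact member of the group, which in turn is the exact factor of a matrix close to $A$. This is a mixed form of Bunch's strong stability [6]. We show that it can be achieved, up to logarithmic factors, in the following generality.

**Definition 1.1.** A *self-adjoint group* is a subgroup $G\subset GL_N(\mathbb R)$ that is defined by polynomial equations and closed under transposition. Let $\mathfrak g$ be its Lie algebra, and let $\mathfrak p$, $\mathfrak k$, $\mathfrak a$ be the symmetric, skew-symmetric and diagonal matrices in $\mathfrak g$. Let $\mathcal P$ and $\mathcal K$ be the symmetric positive definite and the orthogonal matrices in $G$.

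The group is in *standard form* if $\mathfrak a$ contains a matrix $H_0$ with nondecreasing diagonal such that every member of $\mathfrak p$ commuting with $H_0$ is diagonal. It has *simple weights* if some member of $\mathfrak a$ has distinct diagonal entries.

It is classical that $\mathcal P=\exp\mathfrak p$ [13, Chapter I]. Hence every $S\in G$ equals $U|S|$, with $U\in\mathcal K$ and $|S|=(S^TS)^{1/2}\in\mathcal P$. Every reductive real algebraic matrix group is similar to a self-adjoint one [15], and an orthogonal similarity then gives standard form (Lemma 2.1). For the symplectic group it suffices to reverse the last $n$ coordinates, which makes (1) lower triangular.

Throughout, $c_N=cN^c$ for a sufficiently large absolute constant $c$. In particular, $c_N$ does not depend on $G$.

**Theorem 1.2.** *Let $G$ be a self-adjoint group in standard form and let $A$ be a symmetric floating-point matrix. Assume that, for some $B\in\mathcal P$,*

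$$\|A-B\|_2\le\delta\|A\|_2,\qquad \lambda\ge\max\{\log(1/u),\|\log B\|_2\},\qquad \varepsilon:=\delta+\lambda^2u\le 1/c_N.\tag{2}$$

*Then Algorithm $W_G$ below runs to completion. For its output $\tilde L$ there is a lower triangular $L\in G$ with positive diagonal such that*

$$\|\tilde L-L\|_2\le c_N\lambda u\,\|L\|_2,\qquad \|A-LL^T\|_2\le c_N\varepsilon\,\|A\|_2.\tag{3}$$

The algorithm needs $\lambda$, but neither $B$ nor $\delta$. If $\det B=1$, then $\|\log B\|_2\le\log\kappa_2(B)$. In that case ill-conditioning costs only $O(\log\log\kappa_2(B))$ bits.

**Theorem 1.3.** *Let $G$ be a self-adjoint group in standard form with simple weights. Let a floating-point matrix $A$ satisfy $\|A-S\|_2\le\delta\|A\|_2$ for some $S\in G$. Assume the last two conditions in (2), with $B=|S|$.*

*Then the QR, polar and singular value decompositions of $A$ (with unordered singular values) can be computed in working precision, at cost polynomial in $N$ and $\lambda$, with the following guarantee. Each computed factor is within relative distance $c_N\lambda u$ of a member of $G$ of the required type, and the product of these members is within $c_N\varepsilon\|A\|_2$ of $A$.*

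To state the algorithm, write $[X,Y]=XY-YX$ and $\langle X,Y\rangle=\operatorname{tr}X^TY$. A *root vector* is a nonzero $E\in\mathfrak g$ such that $[H,E]=\alpha(H)E$ for all $H\in\mathfrak a$, where the linear functional $\alpha$, its *root*, satisfies $\alpha(H_0)>0$. It is *normalized* if $\alpha([E,E^T])=2$. Fix an orthogonal basis $E_1,\dots,E_d$ of the span $\mathfrak n$ of the root vectors, consisting of normalized root vectors. Section 2 justifies these choices. Put

$$Z_i=E_i-E_i^T,\qquad P_i=\frac{E_i+E_i^T}{\sqrt2\,\|E_i\|_F},\qquad H_i=\frac{[E_i,E_i^T]}{\sqrt2\,\|E_i\|_F}\qquad(1\le i\le d).$$

Let the columns of $\Phi\in\mathbb R^{N\times r}$ be the diagonals of an orthonormal basis of $\mathfrak a$. This basis and the $P_i$ form an orthonormal basis of $\mathfrak p$. The orthogonal projection $\Pi$ onto $\mathfrak p$ is evaluated by computing the coordinates in it and forming the linear combination. If $r=0$, then $\mathcal P=\{I\}$ and there is nothing to compute. If $d=0$, all steps involving roots are omitted.

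**Algorithm $W_G$**

The input is $A$ and $\lambda$. Put $\rho=\sqrt N\lambda$.

1. *Rotations.* Set $C=A$ and $V=I$. Repeat $\lceil4d\lambda\rceil$ times:
   - Choose $i$ maximizing $|\langle C,P_i\rangle|$.
   - Choose $|\theta|\le\pi/4$ with $\langle C,P_i\rangle\cos2\theta+\langle C,H_i\rangle\sin2\theta=0$.
   - With $U=\exp(\theta Z_i)$, set $C\leftarrow U^TCU$ and $V\leftarrow VU$.

2. *Fitting the diagonal.* Let $a$ be the diagonal of $C$ and let $\beta=\|a\|_\infty$. Take the powers of two $\tau\in[u\beta,\beta]$ in increasing order. For each, put
$$b_i=\max(a_i,2\tau),\quad w_i=b_i/\tau,\quad g_i=w_i\log b_i,\quad \Psi=\operatorname{diag}(w)\Phi,\quad z=0,$$
$$\mathcal B=\{y:\ y_i\le2\text{ for all }i,\ \ y_i\ge-2\text{ whenever }a_i>2\tau\}.$$
   Repeat $\lceil80\rho^2\rceil$ times:
   - Minimize $\|\Psi\xi-g-z\|_2$ over $\xi$ by Householder QR. On breakdown, pass to the next $\tau$.
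   - If $\|\xi\|_2\le5\rho$ and $\|\exp(\Phi\xi)-a\|_\infty\le17\tau$, set $X=\operatorname{diag}(\Phi\xi)$ and go to Step 3. The exponential of a vector is taken entrywise.
   - Otherwise let $z$ be the point of the box $\mathcal B$ nearest to $\Psi\xi-g$.

3. *Triangularization.* Set $m=\lceil12\rho\rceil$, $Y=\Pi(VXV^T/(2m))$ and $L=Q=I$. Repeat $m$ times:
   - Compute $T=\exp Y$, the Cholesky factor $L'$ of $TT^T$, and $Q'=(L')^{-1}T$.
   - Set $Y\leftarrow\Pi(Q'Y(Q')^T)$, $L\leftarrow LL'$ and $Q\leftarrow Q'Q$.

**Cost:** $O(N^6\lambda^3)$ operations, if no sparsity of the group data is used.

Factorizations in matrix groups are well understood in exact arithmetic; see Edelman and Jeong [8] and, for the Iwasawa decomposition of the classical groups, Sawyer [16]. Benzi and Razouk [3] compute the symplectic Iwasawa decomposition through a QR factorization. Higham, Mackey, Mackey and Tisseur [11] study structure-preserving polar iterations. For inexact data, Fanizza et al. [9, Lemma 4.3] round a perturbation of a symplectic matrix $S$ back to the group, with amplification factor $9\|S\|_2^2$. We have not found bounds of the form (3) for general groups in the literature.

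Several ingredients are known. Jacobi rotations in Lie algebras were developed by Wildberger [19] and Kleinsteuber [12]. Step 2 uses alternating projections [2]. Step 3 is a form of the unshifted QR algorithm, and the proof of Lemma 2.1(iii) uses its relation to the Toda flow, due to Symes [18]. The main new ingredients are Theorems 2.4 and 2.5. They transfer estimates from the linear space $\mathfrak p$ to the unbounded curved set $\mathcal P$ without a condition number.

Section 2 contains the results in exact arithmetic, and Section 3 proves Theorems 1.2 and 1.3. Section 4 treats particular groups and two limitations. Section 5 concludes.

## 2. Theoretical properties of self-adjoint groups

Conjugation by a member of $\mathcal K$ preserves $\mathfrak p$, $\mathfrak k$ and the inner product, so it commutes with $\Pi$. The first three lemmas collect standard facts in the form we need.

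**Lemma 2.1.**

(i) *Every self-adjoint group is orthogonally similar to one in standard form.*

(ii) *In standard form, the members of $\mathfrak n$ are strictly lower triangular, $\mathfrak n$ has an orthogonal basis of root vectors, and*

$$\mathfrak p=\mathfrak a\oplus\{E+E^T:E\in\mathfrak n\},\qquad \mathfrak k=\mathfrak k_0\oplus\{E-E^T:E\in\mathfrak n\},\tag{4}$$

*where $\mathfrak k_0$ commutes with $\mathfrak a$.*

(iii) *In standard form, the Cholesky factor of every $B\in\mathcal P$ belongs to $G$.*

*Proof.* (i) Diagonalize a maximal commuting subspace of $\mathfrak p$. Choose $H_0$ in it so that two diagonal entries of $H_0$ agree only if they agree throughout the subspace. Sort the entries by a permutation. A member of $\mathfrak p$ commuting with $H_0$ commutes with the whole subspace, and so belongs to it.

(ii) The maps $[H,\cdot]$, $H\in\mathfrak a$, are commuting self-adjoint operators on $\mathfrak g$. Grouping their joint eigenspaces by the sign of the eigenvalue of $[H_0,\cdot]$ gives $\mathfrak g=\mathfrak n\oplus\mathfrak g_0\oplus\mathfrak n^T$. For a root vector $E$ with root $\alpha$,

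$$e_{jl}\ne0\quad\Longrightarrow\quad \alpha(H)=h_{jj}-h_{ll}\ \text{ for all }H\in\mathfrak a.\tag{5}$$

Taking $H=H_0$ gives $j>l$. Standard form means that $\mathfrak g_0\cap\mathfrak p=\mathfrak a$, which proves (4) with $\mathfrak k_0=\mathfrak g_0\cap\mathfrak k$. For $Z\in\mathfrak k_0$ and $H\in\mathfrak a$, the matrix $[Z,H]$ lies in $\mathfrak g_0\cap\mathfrak p$ and has zero diagonal. Hence it vanishes.

(iii) Let $X\in\mathfrak p$, let $L(t)$ be the Cholesky factor of $e^{tX}$, and put $Y=L^{-1}XL$. Differentiation gives $Y=L^{-1}\dot L+(L^{-1}\dot L)^T$. Thus $L^{-1}\dot L=\operatorname{low}(Y)$, the strictly lower part of $Y$ plus half its diagonal, and $\dot Y=[Y,\operatorname{low}(Y)]$.

For $Y=H+E+E^T\in\mathfrak p$ we have $\operatorname{low}(Y)=H/2+E\in\mathfrak g$ and $[Y,\operatorname{low}(Y)]=[Y,E-E^T]/2\in\mathfrak p$. By uniqueness of solutions, $Y(t)$ stays in $\mathfrak p$. Therefore $L^{-1}\dot L\in\mathfrak g$, and $L(0)=I$ gives $L(t)\in G$. ∎

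From now on $G$ is in standard form. For symmetric $D$ and any $E$ we have

$$\langle D,[E,E^T]\rangle=\langle[D,E],E\rangle.\tag{6}$$

**Lemma 2.2.** *If $E$ is a root vector, then $[E,E^T]\in\mathfrak a$, and a multiple of $E$ is normalized. If $E$ is normalized, its nonzero singular values lie in $[1,N/2]$, and the diagonal entries of $[E,E^T]$ are integers of modulus less than $N$.*

*Proof.* The matrix $H=[E,E^T]$ lies in $\mathfrak g_0\cap\mathfrak p=\mathfrak a$. By (6), $\langle H_0,H\rangle=\alpha(H_0)\|E\|_F^2>0$, so $H\neq0$. Again by (6), $\alpha(H)\|E\|_F^2=\|H\|_F^2>0$. We can therefore scale $E$ so that $\alpha(H)=2$.

Then $E,E^T,H$ define a representation of $\mathfrak{sl}_2$ on $\mathbb R^N$. Such a representation is a direct sum of irreducible ones. On a summand of dimension $k$, the eigenvalues of $E^TE$ are $j(k-j)$ and those of $H$ are $k-1-2j$, for $0\le j<k$ [13, Section I.9]. ∎

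Let $\nu$ be the largest Frobenius norm of a normalized root vector. Then $1\le\nu\le N^{3/2}/2$. Since $Z_i$ is skew-symmetric, $\|Z_i\|_2\le\|Z_i\|_F/\sqrt2\le\nu$. Define the seminorm

$$\operatorname{off}(C)=\Big(\sum_{i=1}^d\langle C,P_i\rangle^2\Big)^{1/2}\le\|C\|_F.$$

It is the Frobenius norm of the off-diagonal part of $\Pi C$.

**Lemma 2.3.** *Let $U=\exp(\theta Z_i)$, $p=\langle C,P_i\rangle$ and $h=\langle C,H_i\rangle$. Then*

$$\operatorname{off}(U^TCU)^2=\operatorname{off}(C)^2-p^2+(p\cos2\theta+h\sin2\theta)^2.\tag{7}$$

*Moreover, every $X\in\mathfrak p$ is diagonalized by some member of $\mathcal K$.*

*Proof.* By (6), $\|H_i\|_F=1$, and the members of $\mathfrak a$ orthogonal to $H_i$ commute with $Z_i$. Direct calculation gives

$$[Z_i,H_i]=-2P_i,\qquad[Z_i,P_i]=2H_i.\tag{8}$$

So the only coordinate of $C$ in $\mathfrak a$ that changes is $h$, which becomes $h\cos2\theta-p\sin2\theta$. Since $\|\Pi C\|_F$ is unchanged, (7) follows.

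For the last claim, minimize $\operatorname{off}(V^TXV)$ over the compact group $\mathcal K$. By (7) the minimum is zero, and by (4) the resulting matrix is diagonal. ∎

The rotations see only $\Pi B$, and $\mathfrak p$ may be a very small subspace of the symmetric matrices. Can a rotation move $B$ much faster than it moves $\Pi B$? It cannot, however ill-conditioned $B$ is.

**Theorem 2.4.** *For all $B\in\mathcal P$ and $Z\in\mathfrak k$,*

$$\|[Z,B]\|_F\le\nu\,\|[Z,\Pi B]\|_F.\tag{9}$$

*Proof.* By Lemma 2.3 we may assume $B=D=e^X$ with $X\in\mathfrak a$. Then $\Pi D\in\mathfrak a$ by (4).

Let $E$ be a normalized root vector. Since $DED^{-1}=e^{\alpha(X)}E$, the commutator $[D,E]$ is a scalar multiple of $ED$, and $E^TE$ commutes with $D$. Let $\sigma_j^2$ and $d_j>0$ be the eigenvalues of $E^TE$ and $D$ in a common orthonormal eigenbasis. Every $\sigma_j$ is zero or at least one, so

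$$\|ED\|_F^2=\sum_j\sigma_j^2d_j^2\le\Big(\sum_j\sigma_j^2d_j\Big)^2=\langle ED,E\rangle^2.$$

Using (6) twice, and $[E,E^T]\in\mathfrak p$, we get

$$\|[D,E]\|_F\le|\langle[D,E],E\rangle|=|\langle[\Pi D,E],E\rangle|\le\nu\|[\Pi D,E]\|_F.\tag{10}$$

By homogeneity, the inequality between the outer terms holds for every root vector.

Now write $Z=Z_0+\sum_\alpha(E_\alpha-E_\alpha^T)$, with $Z_0\in\mathfrak k_0$ and one term for each root. The matrix $Z_0$ commutes with $D$ and $\Pi D$. By (5), the matrices $E_\alpha$ and $E_\alpha^T$ have pairwise disjoint sets of nonzero positions. A commutator with a diagonal matrix creates no new nonzero entries. Hence

$$\|[Z,D]\|_F^2=2\sum_\alpha\|[D,E_\alpha]\|_F^2,$$

and the same identity holds for $\Pi D$. Summing the squares of (10) proves (9). ∎

**Theorem 2.5.** *Let $B_0=B\in\mathcal P$. Apply the rotations of Step 1 indefinitely in exact arithmetic, obtaining $B_{k+1}=U_k^TB_kU_k$ with $U_k=\exp(\theta_kZ_{i_k})$. Then $B_k$ converges to a diagonal $D\in\mathcal P$ with the same eigenvalues as $B$, and*

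$$\|B-D\|_F\le\sum_{k\ge0}|\theta_k|\,\|[Z_{i_k},B_k]\|_F\le6d\nu^2\operatorname{off}(B)\le N^5\operatorname{off}(B).\tag{11}$$

*Proof.* Put $s_k=\operatorname{off}(B_k)$. By (7), $s_{k+1}^2\le(1-1/d)s_k^2$, so $\sum_k s_k\le2d\,s_0$.

Consider one step, with $p$ and $h$ as in Lemma 2.3. Splitting $\Pi B_k$ into its diagonal and off-diagonal parts and using (8) gives

$$\|[Z_{i_k},\Pi B_k]\|_F\le2|h|+2\nu s_k.$$

If $h\ne0$, then $2|\theta_k|\le|\tan2\theta_k|=|p/h|$. So in all cases $2|\theta_kh|\le s_k$. Theorem 2.4 now yields

$$\|B_{k+1}-B_k\|_F\le|\theta_k|\,\|[Z_{i_k},B_k]\|_F\le\nu(1+\pi\nu/2)s_k\le3\nu^2s_k.$$

Thus $B_k$ converges to a matrix $D$ satisfying (11), where the last inequality uses $d\le N^2/2$. The limit lies in the compact set $\{V^TBV:V\in\mathcal K\}$, and $\operatorname{off}(D)=0$.

It remains to show that $D$ itself is diagonal. Write $D=e^X$ with $X\in\mathfrak p$, and let $X=Q\operatorname{diag}(t_j)Q^T$ with $Q$ orthogonal. The off-diagonal part $X'$ of $X$ is a combination of the $P_i$. Therefore

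$$0=\langle D,X'\rangle=\sum_i\big((Xe^X)_{ii}-x_{ii}(e^X)_{ii}\big)=\frac12\sum_{i,j,l}q_{ij}^2q_{il}^2(t_j-t_l)(e^{t_j}-e^{t_l}).$$

All terms in the last sum are nonnegative, so $q_{ij}q_{il}=0$ whenever $t_j\ne t_l$. Every coordinate vector is therefore an eigenvector of $X$. ∎

For Theorem 1.3 we also need to control the orthogonal factor.

**Corollary 2.6.** *Let $G$ have simple weights and let $0<\gamma\le1$. Let $D=e^X$, where $X\in\mathfrak a$ and $|\alpha(X)|\ge\gamma$ for every root $\alpha$. For each $U\in\mathcal K$ there is a signed permutation matrix $T\in G$ with*

$$\|UD-TD\|_F\le2N^5\gamma^{-1}\operatorname{off}(UDU^T).$$

*Proof.* Simple weights force $\mathfrak k_0=0$. If $Z\in\mathfrak k$ and $z_{jl}\ne0$, then (5) gives $|x_{jj}-x_{ll}|\ge\gamma$, and so $|d_{jj}-d_{ll}|\ge\gamma d_{ll}/2$. Thus

$$\|ZD\|_F\le2\gamma^{-1}\|[Z,D]\|_F.\tag{12}$$

Apply Theorem 2.5 to $B=UDU^T$. Put $T_0=U$ and $T_{k+1}=U_k^TT_k$, so that $B_k=T_kDT_k^T$. Inequality (12) for $Z=T_k^TZ_{i_k}T_k$ gives

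$$\|(T_{k+1}-T_k)D\|_F\le|\theta_k|\,\|Z_{i_k}T_kD\|_F\le2\gamma^{-1}|\theta_k|\,\|[Z_{i_k},B_k]\|_F.$$

By (11), $T_k$ converges to some $T\in\mathcal K$ that satisfies the stated bound, and $TXT^T$ is diagonal.

Take $H\in\mathfrak a$ with distinct diagonal entries. Then $T^THT\in\mathfrak p$ commutes with $X$. No root vanishes at $X$, so $T^THT$ is diagonal by (4). Hence $T$ is a signed permutation matrix. ∎

## 3. Rounding error analysis

We use the standard model of floating-point arithmetic without overflow or underflow [10]. Arithmetic operations, square roots and the scalar functions $\exp$, $\log$, $\arctan$ have relative error at most $u$. The matrices $\Phi,Z_i,P_i,H_i$ depend only on $G$. We assume that they are stored with errors of norm at most $N^2u$, which entrywise rounding achieves. Computed quantities carry a tilde.

The symbol $O_N(t)$ denotes a quantity of norm at most $c'N^{c'}t$, where $c'$ is absolute and, in particular, independent of any loop index. The constant in $c_N$ is chosen last. Thus each of the finitely many quantities $O_N(\varepsilon)$ below may be assumed as small as needed.

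We use the following standard facts [10, Chapters 3, 8, 10, 20].

- A computed matrix product or inner product has error $O_N(u)$ times the product of the norms.
- Cholesky factorization and triangular solution have relative forward error $O_N(u)$ when the condition number is bounded by an absolute constant.
- A Householder least squares solution is exact for a matrix and a right-hand side with normwise relative perturbations $O_N(u)$.

For $\|Y\|_2\le1$, Horner's rule for the Taylor polynomial of degree $\lceil\lambda\rceil$ gives $e^Y+O_N(u)$. Indeed, the error committed at depth $j$ is multiplied by a matrix of norm at most $1/j!$. The orthogonal matrix $\exp(\theta Z_i)$ is obtained to the same accuracy by scaling and squaring, because $\|Z_i\|_2\le\nu$.

**Lemma 3.1.** *Let $A$ be any floating-point matrix, $\lambda\ge\log(1/u)$ and $\lambda^2u\le1/c_N$. After Step 1 there is a $V\in\mathcal K$ such that*

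$$\tilde V=V+O_N(\lambda u),\qquad \tilde C=V^TAV+O_N(\lambda u\|A\|_2),\qquad \operatorname{off}(\tilde C)=O_N(u\|A\|_2).$$

*Proof.* Let $U_k\in\mathcal K$ be the exact rotation with the computed index and angle, and let $V$ be the product of the $U_k$. Then

$$\tilde C_{k+1}=U_k^T\tilde C_kU_k+O_N(u\|\tilde C_k\|_2),\qquad \tilde V_{k+1}=\tilde V_kU_k+O_N(u\|\tilde V_k\|_2).$$

There are $O_N(\lambda)$ steps. This proves the first two estimates and the bound $\|\tilde C_k\|_2\le2\|A\|_2$.

Put $s_k=\operatorname{off}(\tilde C_k)$, and let $p,h$ be the exact coordinates of $\tilde C_k$ for the chosen index. The computed coordinates have errors $O_N(u\|A\|_2)$, and the computed angle is within $O(u)$ of an exact angle for them. So, for some $\eta=O_N(u\|A\|_2)$,

$$|p|\ge s_k/\sqrt d-\eta,\qquad |p\cos2\theta+h\sin2\theta|\le\eta.$$

Hence $p^2\ge s_k^2/(2d)-\eta^2$, and (7) gives

$$s_{k+1}\le\Big(1-\frac1{4d}\Big)s_k+O_N(u\|A\|_2).$$

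After $\lceil4d\lambda\rceil$ steps, $s_k\le e^{-\lambda}\|A\|_F+O_N(u\|A\|_2)$. Finally, $e^{-\lambda}\le u$. ∎

One cannot simply project $\log a$ onto $\mathfrak a$, because the small entries of $a$ may consist entirely of error. Step 2 weights each entry by its reliability and imposes only upper bounds on the small ones.

**Lemma 3.2.** *Assume (2). Suppose that $x^*=\Phi\xi^*$ satisfies $\|x^*\|_\infty\le\lambda$ and $\|e^{x^*}-a\|_\infty=O_N(\varepsilon\beta)$. Then Step 2 accepts a vector $\xi$, and*

$$\|\xi\|_2\le6\rho,\qquad\|\exp(\Phi\xi)-a\|_\infty=O_N(\varepsilon\beta).$$

*Proof.* If $\xi$ passes the first test, then $\|\xi\|_2\le6\rho$, and the entries of $\exp(\Phi\xi)$ are evaluated with relative error $O_N(\lambda u)$. An accepted vector therefore has exact residual at most $18\tau+O_N(\lambda u\beta)$. So it suffices to exhibit one $\tau=O_N(\varepsilon\beta)$ at which acceptance must occur, if it has not occurred earlier.

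Choose a power of two $\tau=O_N(\varepsilon\beta)$ with

$$\tau\ge\|e^{x^*}-a\|_\infty,\qquad \tau\ge q(N)\lambda^2u\beta,$$

where $q$ is a sufficiently large fixed polynomial. By (2), $\tau$ lies in $[u\beta,\beta]$.

*A feasible point.* We have $e^{-\lambda}/2\le\beta\le2e^\lambda$ and $2u\beta\le b_i\le2\beta$, so $|\log b_i|\le2\lambda$. Put $y^*=\Psi\xi^*-g$, that is, $y_i^*=w_i(x_i^*-\log b_i)$. All $w_i$ are at least $2$, and the following hold.

- For every $i$, $y_i^*\le w_i\log(1+1/w_i)\le1$.
- If $a_i>2\tau$, then $y_i^*\ge w_i\log(1-1/w_i)>-2$.
- If $a_i\le2\tau$, then $w_i=2$ and $|y_i^*|\le6\lambda$.

Thus $y^*\in\mathcal B$ and $\|y^*\|_2\le6\rho$. Also $\|\xi^*\|_2\le\rho$, and $\|\Psi v\|_2\ge2\|v\|_2$ for all $v$.

*One iteration.* Suppose that $\|z-y^*\|_2\le6\rho$, as holds initially. The computed $\xi$ is the exact least squares solution for a matrix $\Psi'$ and a right-hand side $g'+z$, where

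$$\|\Psi'-\Psi\|_2\le\eta,\qquad\|g'-g\|_2\le\eta\rho,\qquad\eta=O_N(u\beta/\tau).$$

These perturbations include the errors in forming the data. By the choice of $q$, the number $\eta\rho^2$ is below any required absolute constant.

The vector $\Psi'(\xi-\xi^*)$ is the orthogonal projection of $g'+z-\Psi'\xi^*$ onto the range of $\Psi'$. So its norm is at most $\|z-y^*\|_2+2\eta\rho$. Since $\|\Psi'v\|_2\ge(1-\eta/2)\|\Psi v\|_2$, we obtain

$$\|\Psi(\xi-\xi^*)\|_2\le\|z-y^*\|_2+O(\eta\rho)\le7\rho.$$

Hence $\|\xi\|_2\le4.5\rho$, and the first test is passed.

The computed value $\tilde y$ of $y=\Psi\xi-g$ has error $O(\eta\rho)$, after enlarging the polynomial in $\eta$ if necessary. Consequently

$$\|\tilde y-y^*\|_2^2\le\|z-y^*\|_2^2+1/2.$$

The nearest point $z'\in\mathcal B$ is found without rounding. By convexity of $\mathcal B$,

$$\|z'-y^*\|_2^2\le\|z-y^*\|_2^2+1/2-\|\tilde y-z'\|_2^2.$$

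As long as $\|\tilde y-z'\|_2>1$, the squared distance to $y^*$ decreases by at least $1/2$. So $\|\tilde y-z'\|_2\le1$ occurs within $72\rho^2+1$ iterations.

*Acceptance.* At that iteration, $y_i\le4$ for all $i$, and $y_i\ge-4$ if $a_i>2\tau$. For $x=\Phi\xi$ we have $e^{x_i}=b_ie^{y_i/w_i}$. If $a_i>2\tau$, then

$$|e^{x_i}-a_i|\le\tau w_i(e^{4/w_i}-1)\le2(e^2-1)\tau<13\tau.$$

Otherwise $-\tau\le a_i\le2\tau$ and $0<e^{x_i}\le2e^2\tau<15\tau$. The residual is therefore less than $16\tau$. Its evaluation error is $O_N(\lambda u\beta)\le\tau/2$, so the second test is passed. ∎

The first two steps thus compute an eigendecomposition inside the group.

**Theorem 3.3.** *Under the assumptions of Theorem 1.2, there are $V\in\mathcal K$ and $X\in\mathfrak a$ with $\|X\|_2\le6\rho$ such that*

$$\tilde V=V+O_N(\lambda u),\qquad\tilde X=X+O_N(\lambda u),\qquad A=Ve^XV^T+O_N(\varepsilon\|A\|_2).$$

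*Proof.* Take $V$ from Lemma 3.1. Then $V^TBV=\tilde C+O_N(\varepsilon\|A\|_2)$, so $\operatorname{off}(V^TBV)=O_N(\varepsilon\|A\|_2)$. Theorem 2.5 supplies a diagonal $D\in\mathcal P$, with the eigenvalues of $B$, such that

$$\tilde C=D+O_N(\varepsilon\|A\|_2).$$

In particular, $\beta=(1+O_N(\varepsilon))\|A\|_2$. Lemma 3.2 applies with $x^*$ the diagonal of $\log D$. Let $X=\operatorname{diag}(\Phi\xi)$, formed exactly from the accepted $\xi$. Then $e^X=\tilde C+O_N(\varepsilon\|A\|_2)$, and Lemma 3.1 completes the proof. ∎

Step 3 splits one ill-conditioned factorization into $m$ well-conditioned ones. Their errors remain small because the product of the norms of the factors is essentially the norm of their product.

**Lemma 3.4.** *Let $V,X$ be as in Theorem 3.3 and let $F=Ve^{X/2}V^T$. After Step 3 there are a lower triangular $L\in G$ with positive diagonal and a $Q\in\mathcal K$ such that*

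$$\tilde L=L+O_N(\lambda u\|L\|_2),\qquad\tilde Q=Q+O_N(\lambda u),\qquad LQ=F+O_N(\lambda^2u\|F\|_2).$$

*The same holds with $X$ replaced by $2X$.*

*Proof.* For symmetric $Y,Y'$, the identity $e^Y-e^{Y'}=\int_0^1e^{sY}(Y-Y')e^{(1-s)Y'}\,ds$ gives

$$\|e^Y-e^{Y'}\|_2\le\|Y-Y'\|_2\max\{\|e^Y\|_2,\|e^{Y'}\|_2\}.\tag{13}$$

Each evaluation of $\Pi$ produces floating-point coordinates. Combined with the exact basis, they define a matrix $Y_j\in\mathfrak p$, for $0\le j\le m$. As long as $\|Y_j\|_2\le3/4$, the stored matrix is $Y_j+O_N(u)$, uniformly in $j$. Thus departures from the structure do not propagate. Initially

$$mY_0=\log F+O_N(\lambda^2u),\qquad\|Y_0\|_2\le1/2+O_N(\lambda u),\tag{14}$$

for either choice of $X$.

Let $L_j$ be the exact Cholesky factor of $e^{2Y_{j-1}}$ and put $Q_j=L_j^{-1}e^{Y_{j-1}}$. By Lemma 2.1, $L_j\in G$ and $Q_j\in\mathcal K$. Both are computed with error $O_N(u)$, since $\kappa_2(e^{2Y_{j-1}})\le e^3$. As $Q_jY_{j-1}Q_j^T\in\mathfrak p$, we get

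$$Y_j=Q_jY_{j-1}Q_j^T+\Delta_j,\qquad\Delta_j=O_N(u).$$

The eigenvalues therefore move by $O_N(mu)$ in total. By induction, $\|Y_j\|_2\le3/4$ throughout. If $\mu$ is the largest eigenvalue of any $Y_j$, then (14) gives

$$\|L_j\|_2\le e^\mu,\qquad e^{m\mu}\le2\|F\|_2.\tag{15}$$

Put $L=L_1\cdots L_m$, $Q=Q_m\cdots Q_1$ and

$$F_j=L_1\cdots L_j\,e^{(m-j)Y_j}\,Q_j\cdots Q_1.$$

Then $F_0=e^{mY_0}$ and $F_m=LQ$. From $e^{Y_{j-1}}=L_jQ_j$ we obtain

$$e^{(m-j+1)Y_{j-1}}=L_j\,e^{(m-j)(Y_j-\Delta_j)}\,Q_j.$$

By (13) and (15), $\|F_j-F_{j-1}\|_2\le2m\|\Delta_j\|_2\|F\|_2$. Sum over $j$, and compare $F_0$ with $F$ by (13) and (14). This proves the third estimate, and with it $\|L\|_2\ge\|F\|_2/2$.

The error in the computed product $\tilde L$ is at most

$$\big((1+O_N(u))^m-1\big)\prod_j\|L_j\|_2=O_N(\lambda u\|L\|_2),$$

by (15). The same argument applies to $\tilde Q$. ∎

*Proof of Theorem 1.2.* By Lemma 3.4 and Theorem 3.3,

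$$LL^T=(LQ)(LQ)^T=F^2+O_N(\lambda^2u\|F\|_2^2)=A+O_N(\varepsilon\|A\|_2).$$

The first bound in (3) is part of Lemma 3.4. ∎

Theorem 1.3 uses two more items that depend only on $G$. The first is a list of generators for the group $\mathcal W$ of signed permutation matrices in $G$. At most $\log_2(2^NN!)$ generators are needed.

The second is an integer matrix $H_*\in\mathfrak a$ with $\|H_*\|_2\le d^2N$ and $|\alpha(H_*)|\ge1$ for every root. To see that it exists, consider $\sum_it_i[E_i,E_i^T]$. Each of the at most $d$ roots gives a nonzero linear form in $t$, so their product is nonzero at some $t\in\{0,\dots,d\}^d$. By Lemma 2.2 and (5), the values of the roots there are integers.

*Proof of Theorem 1.3.* In this proof, $\approx$ means equality up to $O_N(\varepsilon\|A\|_2)$.

*The positive factor.* Apply Step 1, for the group $GL_{2N}(\mathbb R)$, to $\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$. This is the classical Jacobi method. By Lemma 3.1 it gives an eigendecomposition with error $O_N(\lambda u\|A\|_2)$. Replace the eigenvalues by their moduli.

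Symmetric matrices satisfy $\big\||Y|-|Y'|\big\|_F\le\|Y-Y'\|_F$ [1], and the absolute value of $\begin{pmatrix}0&S\\S^T&0\end{pmatrix}$ is $\operatorname{diag}(|S^T|,|S|)$. So from $A\approx S$ we have computed matrices $\approx|S|$ and $\approx|S^T|$.

Apply Theorem 3.3 to the first of these, with $O_N(\varepsilon)$ in place of $\delta$. We get $|S|\approx Ve^XV^T$. Therefore

$$AV\approx Ue^X\tag{16}$$

for some $U\in\mathcal K$ that is not yet known.

*Separating the roots.* Put $\sigma=1/(d\|H_*\|_2)$ and consider $H=j\sigma H_*$ for $j=0,\dots,d$. Each root satisfies $|\alpha(X+H)|<\sigma/2$ for at most one $j$. Choose $j$ to maximize the computed value of $\min_\alpha|\alpha(X+H)|$. Then $\|H\|_2\le1$, and $|\alpha(X+H)|\ge\sigma/3$ for every root. With $D=e^{X+H}$, relation (16) gives $AVe^H\approx UD$.

*Reduction to a signed permutation.* From $AVe^H$ compute, as above, a matrix $\approx|(UD)^T|=UDU^T$. Apply Step 1 for $G$ to it. Lemma 3.1 gives $V_1\in\mathcal K$ with

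$$\operatorname{off}(V_1^TUDU^TV_1)=O_N(\varepsilon\|A\|_2).$$

By Corollary 2.6, there is a $T\in\mathcal W$ with

$$V_1^TAVe^H\approx V_1^TUD\approx TD.\tag{17}$$

*Reading the permutation.* Let $\eta=O_N(\varepsilon\|A\|_2)$ bound the entries of the difference between $TD$ and the computed left side of (17). In each column of the computed matrix, record the position and sign of an entry of largest modulus. If $d_{jj}>2\eta$, this record is the $j$th column of $T$.

Order the columns by decreasing computed $d_{jj}$. Find the longest initial segment whose records are matched by some $T'\in\mathcal W$. The group $\mathcal W$ permutes the $2N$ signed coordinate vectors. The Schreier–Sims algorithm decides in polynomial time whether a permutation group has an element with prescribed images of given points, and finds one if so [17]. Thus $T'$ can be computed, without knowledge of $\eta$.

The matrix $T$ matches all records with computed $d_{jj}>3\eta$. Hence $T'$ agrees with $T$ on those columns. The remaining columns have $d_{jj}\le4\eta$, so $T'D\approx TD$.

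*The three decompositions.* Multiplying (17) by $V_1$ on the left and by $e^{-H}V^T$ on the right gives

$$A\approx(V_1T')\,e^X\,V^T=(V_1T'V^T)\,(Ve^XV^T).$$

These are the singular value and polar decompositions. Lemma 3.4 for $2X$, followed by transposition, gives $Ve^XV^T\approx Q^TL^T$. Hence

$$A\approx(V_1T'V^TQ^T)\,L^T,$$

which is the QR decomposition. Every displayed factor belongs to $G$. By Lemma 3.1, Theorem 3.3 and Lemma 3.4, each is computed with relative error $O_N(\lambda u)$. ∎

## 4. Examples

The examples in this section are analytical. No machine experiments are reported.

**Example 4.1 (the symplectic group).** After the last $n$ coordinates are reversed, the Lie algebra contains $H_0=\operatorname{diag}(-n,\dots,-1,1,\dots,n)$. So the group is in standard form and has simple weights. Here $\|\log B\|_2=\frac12\log\kappa_2(B)$. Under (2), Theorem 1.2 gives a computed factor with the triangular shape (1) and

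$$\|A-\tilde L\tilde L^T\|_2=O_N\big((\delta+\lambda^2u)\|A\|_2\big),\qquad \|\tilde L^TJ\tilde L-J\|_2=O_N(\lambda u\|A\|_2).$$

The first bound contains no power of a condition number. The second is independent of $\delta$, and is within a factor $O_N(\lambda)$ of the bound for rounding an exactly symplectic factor. By Example 1.1, $W_1$ does not satisfy the first bound and $W_2$ does not satisfy the second. Theorem 1.3 gives the corresponding result for the symplectic QR factorization, the application that motivates [4].

**Example 4.2 (other groups).** Let $p\ge q$ and let $R$ be the $q\times q$ reversal matrix. The pseudo-orthogonal group $O(p,q)$, written for the form

$$\begin{pmatrix}0&0&R\\0&I_{p-q}&0\\R&0&0\end{pmatrix},$$

is in standard form with $H_0=\operatorname{diag}(-q,\dots,-1,0,\dots,0,1,\dots,q)$. It has simple weights if $p-q\le1$.

The nonsingular Kronecker products $S_1\otimes\dots\otimes S_k$ of given sizes form a group in standard form with simple weights, so both theorems apply to it. After a change of basis, Theorem 1.2 also covers the complex classical groups written as real matrices, and every reductive real algebraic group in every algebraic representation.

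**Example 4.3 (the logarithm in the first bound is needed).** Let $k=\lceil1/u\rceil$, and consider the subgroups

$$G'=\{\operatorname{diag}(x,y):y=x\},\qquad G''=\{\operatorname{diag}(x,y):y^k=x^{k+1}\}$$

of $GL_2(\mathbb R)$. Their vectors $\Phi$ differ by at most $u$, so the same stored data are admissible for both. Take $A=tI$ with $t\ge1/u$ and $\lambda=\lceil\log t\rceil$, where $\lambda^2u$ is small. Then (2) holds for both groups with $\delta=\lambda u$.

By the second bound in (3), the diagonal entries of $L$ are relatively close to $\sqrt t$. Their ratio is $1$ in $G'$ and at least $1+\lambda u/4$ in $G''$. One output cannot be within relative distance $o(\lambda u)$ of both. So the dependence on $\lambda$ in the first bound of (3) is optimal for algorithms that know the group only through rounded data.

**Example 4.4 (an obstruction for the orthogonal factor).** After scaling, any rational lattice of full rank in $\mathbb R^n$ has the form $\Lambda=M^{-1}\mathbb Z^n$, with $M$ an integer matrix and $\|M^{-1}\|_2\le1$. Let $\operatorname{Rot}(y)$ be the direct sum of the plane rotations through the angles $2\pi y_i$. For a rational point $t$, put

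$$G=\{\operatorname{Rot}(y)\oplus\operatorname{Rot}(My):y\in\mathbb R^n\},\qquad A=\operatorname{Rot}(t)\oplus I.$$

The group $G$ is self-adjoint and in standard form. Up to factors polynomial in $n$, the distance from $A$ to $G$ is

$$\min_y\big(\operatorname{dist}(y-t,\mathbb Z^n)+\operatorname{dist}(My,\mathbb Z^n)\big).$$

This minimum equals $\operatorname{dist}(t,\Lambda)$. Choosing $y\in\Lambda$ gives one inequality. The other follows from $\mathbb Z^n\subset\Lambda$ and $\operatorname{dist}(y,\Lambda)\le\operatorname{dist}(My,\mathbb Z^n)$.

Further scaling makes the distance as small as (2) requires. If it is nonzero, it is at least $2^{-\ell}$, with $\ell$ polynomial in the input length. Hence polynomially many bits make $c_N\lambda^2u$ negligible.

Suppose that Theorem 1.3 held for these groups at polynomial cost. The norm of the residual of the computed decomposition would then approximate $\operatorname{dist}(t,\Lambda)$ within a polynomial factor, in polynomial time. No algorithm with this property is known; see [14] for background.

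## 5. Conclusions

Backward stability and preservation of structure are compatible for the $LL^T$ factorization, up to logarithmic factors, in every self-adjoint group in standard form. The input has to be within an inverse polynomial relative distance of a positive definite member of the group. The constants are polynomial in the order of the matrix and do not depend on the group. This uniformity comes from inequality (9), which rests on the fact that a normalized root vector has no singular value between $0$ and $1$.

For groups with simple weights, including the symplectic group, the same conclusion holds for the QR, polar and singular value decompositions. Example 4.4 shows that a polynomial-cost extension to all groups would solve a lattice problem believed to be hard.

Algorithm $W_G$ is much more expensive than $W_1$ and $W_2$, and we have not optimized its cost or the degree of $c_N$. We do not know whether $\lambda^2$ can be replaced by $\lambda$ in the residual bound for general groups.
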